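# Cancelling the Lambda Discrepancy of Linear TD with One Recurrent Unit in Almost Every POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\lambda$-discrepancy is the distance between two TD($\lambda$) value functions, and it has been proposed as a loss for learning memory. We ask how much memory makes it exactly zero. We fix the policy and take value functions that are linear in given features and in the state of a linear recurrent memory. One deterministic unit then suffices whenever the features are persistently exciting. This covers observation–action features in every finite POMDP with a memoryless policy and a full-support start distribution, however many hidden states it has. More generally, $k$ units make any $k+1$ TD($\lambda$) fixed points coincide. For one-hot features, fewer units fail in almost every POMDP with enough states and observations. Without excitation, noisy units still bring the discrepancy arbitrarily close to zero. For bounded rewards and bounded, exciting features, one unit with discrepancy at most $\varepsilon$ can be learned from trajectories in polynomial time. Under these conditions, removing the bias of bootstrapping takes far less memory than resolving partial observability.

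## 1 Introduction

Temporal difference (TD) learning replaces the future return with a prediction made from the next observation (Sutton, 1988). This is justified when observations are Markov. When they are not, one-step TD and Monte Carlo (MC) estimation can converge to different answers (Singh et al., 1994). The standard remedy is a memory that recovers a sufficient statistic of history, such as a belief state. The dimension of that statistic grows with the number of hidden states.

The manuscript *Resolving Partial Observability in Decision Processes via the Lambda Discrepancy* (henceforth RPO) and its later version (Allen et al., 2024) turn the disagreement into a learning signal. They train a memory to minimize the distance between two TD($\lambda$) value functions. The hope, expressed in Section 3.3 of RPO, is that a memory which removes this $\lambda$-discrepancy has restored the Markov property. This raises two questions. Can a memory of bounded size drive the loss to zero in an arbitrarily complex environment? If it can, what has it learned?

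We answer both for a fixed policy, linear recurrent memories and linear value functions. The bias of TD is a vector with one coordinate per feature, and each new feature adds a coordinate. Nevertheless, a single scalar recurrence

$$m_{t+1}=\alpha m_t+u\cdot\phi_t$$

can cancel every coordinate at once, including its own. The features $\phi_t$ may be the hidden state of another recurrent network. With linear value heads and one spare unit, the loss therefore asks nothing of the rest of that network beyond a non-degeneracy condition called persistent excitation.

Our results are as follows.

1. For persistently exciting features, $k$ deterministic units make any $k+1$ TD($\lambda$) fixed points equal. For arbitrary square-integrable features, $k$ noisy units make them arbitrarily close (Theorem 1).
2. Under excitation, TD(0) with one added unit is at least as accurate as MC on the original features. It is strictly more accurate whenever the two originally disagreed (Corollary 1).
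3. For one-hot features, $k$ units are necessary in almost every sufficiently large POMDP. Those $k$ units do not even reach the best linear prediction from history (Theorem 2, Corollary 2).
4. Under excitation, polylogarithmically many units make all $\lambda\in[0,1]$ agree to relative accuracy $\varepsilon$ (Corollary 3).
5. Under excitation and discounted weighting, the single unit can be computed exactly from a finite model in polynomial time. For bounded features and rewards, it can be learned to accuracy $\varepsilon$ from polynomially many trajectories (Theorem 3).

## 2 Background

A POMDP has hidden states $\mathcal S$, actions $\mathcal A$, observations $\Omega$, transition and observation probabilities, rewards $R(s,a)$, a start distribution $p_0$, and a discount $\gamma\in(0,1)$. As in the memory optimization step of RPO, the policy is fixed and does not read the new memory. The agent has features $\phi_t\in\mathbb R^p$, which may be any function of its history up to and including the action $a_t$. The environment need not be finite unless we say so.

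We treat random processes $f=(f_t)$ as elements of a Hilbert space $H$, with one of two standard weightings. Results hold for both unless one is named.

- **Discounted.** Set $\langle f,g\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[f_tg_t]$. This is the occupancy measure that RPO uses to define its fixed points. Put $(Sf)_0=0$, $(Sf)_t=f_{t-1}$ and $\kappa=\sqrt\gamma$.
- **Continuing.** The trajectory is stationary and mixing, $f$ ranges over time-invariant functions of it, and $\langle f,g\rangle=\mathbb E[f_0g_0]$. Put $(Sf)_t=\gamma f_{t-1}$ and $\kappa=\gamma$. We assume the features span the constants. Constants are orthogonal to centered processes, and every TD($\lambda$) gets the mean return right. We therefore drop the constant and center all processes.

In both cases $S=\kappa U$, where $U$ is an isometry whose powers tend weakly to zero, and $(S^*f)_t=\gamma f_{t+1}$. We assume that the reward process $r$ and the coordinates of $\phi$ lie in $H$. We discard redundant features and write $\Phi$ for their span. The return is $G=(I-S^*)^{-1}r$.

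For $\lambda\in[0,1]$, define

$$T_\lambda=(I-\lambda S)^{-1},\qquad M_\lambda=(I-S)T_\lambda=I-(1-\lambda)ST_\lambda .$$

Here $T_\lambda$ forms an eligibility trace. Since $\|M_\lambda-I\|\le(1-\lambda)\kappa/(1-\lambda\kappa)\le\kappa$,

$$\langle M_\lambda f,f\rangle\ge(1-\kappa)\|f\|^2,\qquad \|M_\lambda\|\le2. \tag{1}$$

The $\lambda$-return of an estimate $Q$, minus $Q$, is $T_\lambda^*(r+S^*Q-Q)=M_\lambda^*(G-Q)$. The TD($\lambda$) fixed point in a finite-dimensional space $Z\subset H$ is thus the element $Q^\lambda\in Z$ with

$$\langle M_\lambda f,\;G-Q^\lambda\rangle=0\qquad\text{for all }f\in Z. \tag{2}$$

By (1), it exists, is unique, and satisfies $\|Q^\lambda\|\le2\|G\|/(1-\kappa)$. Because $M_1=I$, the MC value function $Q^1$ is the orthogonal projection of $G$ onto $Z$. With discounted weighting and one-hot features of $(\omega_t,a_t)$, Equation 2 gives the tabular fixed points of RPO.

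## 3 Cancelling the $\lambda$-Discrepancy

We begin with an example in the continuing setting. The observations $\omega_t$ are independent fair signs, and $\phi_t=\omega_t$. The return is $G_t=g\,\omega_{t-1}+\omega_{t-2}$ for some $g>0$, realized by the reward $r_t=G_t-\gamma G_{t+1}$. Without memory, $Q^1=0$ and $Q^0=-\gamma g\,\omega$.

Add a unit $m_{t+1}=\alpha m_t+\omega_t$ with $|\alpha|<1$. Then $Q^1=\beta m$, where $\beta=(1-\alpha^2)(g+\alpha)$. By (2), TD(0) agrees with MC exactly when $G_{t+1}-\beta m_{t+1}$ is uncorrelated with both $\omega_t$ and $m_t$.

The first condition says $\beta=g$, that is, $\alpha(1-g\alpha-\alpha^2)=0$. The obvious choice $\alpha=0$ stores the last observation, and it fails the second condition. For $\alpha\ne0$ the second condition follows from the first, because the error is already uncorrelated with $m_{t+1}$. So exactly one value works: the root of $\alpha^2+g\alpha=1$ in $(0,1)$.

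This unit explains variance $g/\alpha$ out of $1+g^2$, which is almost nothing when $g$ is small. The unit with $\alpha=1/\sqrt2$ explains at least $1/4$, and a window of two observations explains everything. Zero discrepancy is attainable here, and it need not signal a useful memory.

### 3.1 Linear Recurrent Memory

**Definition 1** *A $k$-unit linear memory is the process $m\in H^k$ solving*

$$m=S(Am+B\phi)+C\xi, \tag{3}$$

*where $\kappa A$ has spectral radius below $1$ and $\xi$ is a vector of standard Gaussian white noise, independent of the environment. The memory is deterministic if $C=0$. Its value functions form the span $Z$ of the coordinates of $z=(\phi,m)$. Its $\lambda$-discrepancy is $\Delta^{\lambda,\lambda'}=\|Q^\lambda-Q^{\lambda'}\|$.*

With discounted weighting, (3) reads $m_{t+1}=Am_t+B\phi_t+C\xi_{t+1}$ with $m_0=C\xi_0$. The spectral radius of $A$ is below $\gamma^{-1/2}$, so $m_t$ may grow but has finite discounted second moment. With continuing weighting, the recurrent matrix is $\gamma A$, which is stable in the usual sense.

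The next lemma identifies what the discrepancy tests.

**Lemma 1** *Let $\delta=M_{\lambda'}^*(G-Q^{\lambda'})$, and let $y$ be the orthogonal projection of $(ST_\lambda)^*\delta$ onto $Z$. Then $\delta\perp Z$, and*

$$(1-\kappa)\,\Delta^{\lambda,\lambda'}\le|\lambda-\lambda'|\,\|y\|\le2\,\Delta^{\lambda,\lambda'}.$$

*Proof:* See Appendix A.

Note that $\|y\|^2=\langle ST_\lambda y,\delta\rangle$. If the agent remembers the single process $ST_\lambda y$, this inner product vanishes, and so does the whole discrepancy. The difficulty is that $y$ depends on the memory.

### 3.2 One Unit per Discrepancy

**Definition 2** *The features are persistently exciting, with constant $c>0$, if every finite sequence of vectors $a_j\in\mathbb R^p$ satisfies*

$$\Big\|\sum_{j\ge0}U^j(a_j\cdot\phi)\Big\|^2\ge c\sum_{j\ge0}|a_j|^2 .$$

**Lemma 2** *The features are persistently exciting in each of the following cases.*

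1. *The weighting is discounted, the POMDP is finite, the policy is memoryless, $\phi_t$ is a function of $(\omega_t,a_t)$, and $p_0$ has full support.*
2. *The weighting is continuing, and $\phi_t$ is a function of a finite irreducible Markov chain whose transition matrix has a strictly positive row.*
3. *The features are any process plus independent white noise of nonsingular covariance.*

*Proof:* See Appendix B.

**Theorem 1** *Fix $k$ discrepancies, the $i$-th given by a reward process $r_i\in H$ and parameters $\lambda_i\ne\lambda_i'$.*

*(a) For every $\varepsilon>0$, some $k$-unit linear memory makes all $k$ discrepancies at most $\varepsilon$.*

*(b) If the features are persistently exciting, some linear memory with at most $k$ units makes all $k$ discrepancies zero.*

*(c) If the features are persistently exciting, then for any one reward and any distinct $\lambda_0,\dots,\lambda_k$, some deterministic linear memory with at most $k$ units gives $Q^{\lambda_0}=\dots=Q^{\lambda_k}$.*

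*Proof sketch:* We ask unit $i$ to store the trace of $s\,y_i$ plus noise, where $s$ is a gain. Orthogonality then forces $\|y_i\|^2=O(1/s)$. The noise keeps all such self-consistent memories away from instability, so a degree argument produces one for every $s$. As $s\to\infty$, some modes may approach instability. Under excitation those modes lose their inputs and drop out of the value functions, leaving an exact solution. Finally, agreement at $k+1$ values of $\lambda$ forces the noise to be invisible to the value function, so it can be deleted. Appendix C gives the full proof.

The excitation hypothesis cannot simply be dropped from (b). Appendix C.4 gives a four-state example where the infimum is zero but no linear memory attains it.

The classical error bound for linear TD($\lambda$) exceeds the best achievable error by a factor $(1-\lambda\gamma)/(1-\gamma)$ (Tsitsiklis and Van Roy, 1997). One unit removes this factor.

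**Corollary 1** *Suppose the features are persistently exciting, and let $\lambda<1$. Let $Q_0^1$ and $\Delta_0=\|Q_0^\lambda-Q_0^1\|$ be the memoryless MC value function and discrepancy. With one suitable deterministic unit,*

$$\|G-Q^\lambda\|^2\le\|G-Q_0^1\|^2-\Big(\frac{1-\kappa}{\kappa}\Big)^2\Delta_0^2 .$$

*Proof:* See Appendix E.

### 3.3 What Does a Zero $\lambda$-Discrepancy Certify?

The count in Theorem 1 is exact in typical environments.

**Theorem 2** *Use discounted weighting, one-hot features with $p=|\Omega||\mathcal A|$, and a fixed memoryless policy that gives every action positive probability. Fix distinct $\lambda_0,\dots,\lambda_k$, and suppose $1\le k\le p$ and $|\mathcal S|>(k+1)p$. For Lebesgue-almost every choice of start, transition and observation probabilities and rewards, the least number of units in a linear memory with $Q^{\lambda_0}=\dots=Q^{\lambda_k}$ is exactly $k$.*

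*Proof sketch:* Agreement requires one value function to match $(k+1)p$ linear statistics of the reward. These are independent for almost all dynamics, and $k-1$ units supply too few parameters. See Appendix D.

Let $G^{\mathrm{lin}}$ be the best linear prediction of the return from the whole history, that is, the projection of $G$ onto the closed span of $\Phi,S\Phi,S^2\Phi,\dots$.

**Corollary 2** *In the setting of Theorem 2, suppose $p>k$ and $|\mathcal S|>(k+2)p$. In almost every POMDP, the $k+1$ value functions do not all agree without memory, and $k$ deterministic units make them agree. Yet every $k$-unit linear memory has $\|G-Q^1\|>\|G-G^{\mathrm{lin}}\|$.*

Comparing many values of $\lambda$ does not give a robust repair.

**Corollary 3** *Suppose the features are persistently exciting, and let $\varepsilon\in(0,1)$. Some deterministic linear memory with*

$$O\Big(\log\frac{2}{1-\gamma}\cdot\log\frac{2}{\varepsilon(1-\gamma)}\Big)$$

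*units has $\|Q^\lambda-Q^1\|\le\varepsilon\|G\|$ for every $\lambda\in[0,1]$. The implied constant is absolute.*

*Proofs:* See Appendix E.

## 4 Memory Learning with One Unit

The proof of Theorem 1 is not constructive. For one unit, however, the search reduces to root finding in the recurrent weight.

**Theorem 3** *Use discounted weighting with rational $\gamma$ and rational $\lambda\ne\lambda'$. Suppose the features are persistently exciting with constant $c$.*

*(a) Suppose $\phi$ and $r$ are functions of a finite Markov chain, all given by rational data. Then a deterministic unit with algebraic weights and $\Delta^{\lambda,\lambda'}=0$ can be computed in polynomial time.*

*(b) Suppose the environment is unknown, with $|\phi_t|\le1$ and $|r_t|\le1$, and let $\varepsilon,\zeta\in(0,1)$. Then*

$$N=O\Big(\frac{\log(2/\zeta)}{c^2\varepsilon^2(1-\gamma)^{10}}\Big)\ \text{ independent trajectories of length }\ L=O\Big(\frac1{1-\gamma}\log\frac{2}{c\,\varepsilon(1-\gamma)}\Big)$$

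*suffice to find a deterministic unit with $\Delta^{\lambda,\lambda'}\le\varepsilon$, with probability at least $1-\zeta$. For rational samples, the running time is polynomial in the input size.*

*Proof sketch:* For a fixed recurrent weight $\alpha$, zero discrepancy amounts to a square linear system and one quadratic equation. Elimination leaves polynomially many candidates for $\alpha$, and Theorem 1 guarantees that one succeeds. For (b), we solve the empirical problem exactly. Excitation makes the sampling error uniformly small over all linear filters. See Appendix F.

## 5 Related Work

RPO and Allen et al. (2024) proved that a discrepancy which is nonzero for one memoryless policy is nonzero for almost all of them. Allen et al. also gave a symmetric Parity Check environment with zero memoryless discrepancy, and argued that such cases are rare. Our zeros are produced by the memory, and they occur in almost every environment. Koepernik et al. (2025) extended the discrepancy to general value functions. Theorem 1(a,b) allows arbitrary reward signals, but only with a common constant discount. Gözel (2026) showed in a linear-quadratic model how much the bias of an aliased critic can harm control.

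Equation 2 is an instance of the oblique projection view of TD (Scherrer, 2010). Parr et al. (2007) improved linear value functions by adding Bellman error features, which are functions of the true state. Under partial observability, Boots and Gordon (2010) built features from predictive state representations, and Eberhard et al. (2025) used exponential traces of observations as memory. Zhao et al. (2026) constructed linear recurrent filters for deterministic and nearly deterministic hidden dynamics, with one unit per hidden state. These works seek a memory sufficient for prediction or control. We seek only agreement between TD and MC, which is why our dimension does not depend on the environment.

The closest mathematical precedent is in adaptive filtering. Regalia et al. (1999) proved that the stationarity equations of pseudo-linear regression have a stable solution for an undermodelled scalar filter, when the input spectrum is bounded above and below. With one scalar feature, one unit, continuing weighting and $(\lambda,\lambda')=(0,1)$, zero discrepancy is essentially their first-order equation. That special case should be credited to them. Theorem 1 treats vector features, arbitrary trace parameters, several rewards and discounted weighting, and its proof does not use their result. The broader idea of passing a test through a fixed point, without learning the underlying process, comes from calibration and defensive forecasting (Foster and Vohra, 1998; Vovk et al., 2005).

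## 6 Conclusion

For a fixed policy, linear value functions and persistently exciting features, each $\lambda$-discrepancy can be cancelled by one recurrent unit. Bootstrapping bias is therefore cheap to remove in this setting. For the same reason, a zero discrepancy is weak evidence that partial observability has been resolved. Our results do not cover nonlinear value heads or policies that read the added units. They also do not show that gradient descent finds these memories, and we give an efficient algorithm only for $k=1$.

## References

- Anonymous (RPO). Resolving partial observability in decision processes via the lambda discrepancy. Manuscript.
- C. Allen, A. Kirtland, R. Y. Tao, S. Lobel, D. Scott, N. Petrocelli, O. Gottesman, R. Parr, M. Littman, G. Konidaris (2024). Mitigating partial observability in sequential decision processes via the lambda discrepancy. NeurIPS. arXiv:2407.07333.
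- S. Basu, R. Pollack, M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry*. Springer.
- B. Boots, G. Gordon (2010). Predictive state temporal difference learning. arXiv:1011.0041.
- K. Deimling (1985). *Nonlinear Functional Analysis*. Springer.
- O. Eberhard, M. Muehlebach, C. Vernade (2025). Partially observable reinforcement learning with memory traces. ICML.
- D. Foster, R. Vohra (1998). Asymptotic calibration. *Biometrika*.
- I. Gözel (2026). Learning suffers more than the policy class under partial observability: a closed-form analysis. arXiv:2608.07228.
- P. Koepernik, R. Y. Tao, R. Parr, G. Konidaris, C. Allen (2025). General value discrepancies mitigate partial observability in reinforcement learning. Workshop paper.
- R. Parr, C. Painter-Wakefield, L. Li, M. Littman (2007). Analyzing feature generation for value-function approximation. ICML.
- P. Regalia, M. Mboup, M. Ashari (1999). Existence of stationary points for pseudo-linear regression identification algorithms. *IEEE Trans. Automatic Control*.
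- B. Scherrer (2010). Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. ICML.
- S. Singh, T. Jaakkola, M. Jordan (1994). Learning without state-estimation in partially observable Markovian decision processes. ICML.
- R. Sutton (1988). Learning to predict by the methods of temporal differences. *Machine Learning*.
- J. Tsitsiklis, B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*.
- V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. AISTATS.
- Y. Zhao, O. Eberhard, M. Khammassi, A. H. Sayed, M. Muehlebach (2026). Why linear recurrent memory works in partially observable reinforcement learning. ICML. arXiv:2605.31261.

## A Proof of Lemma 1 (Trace Identity)

The relation $\delta\perp Z$ is Equation 2. Since $(I-\lambda'S)T_\lambda=I+(\lambda-\lambda')ST_\lambda$, we have

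$$M_\lambda=M_{\lambda'}\big(I+(\lambda-\lambda')ST_\lambda\big). \tag{4}$$

Hence $\langle M_\lambda f,G-Q^{\lambda'}\rangle=(\lambda-\lambda')\langle f,y\rangle$ for $f\in Z$. Subtract (2) and put $e=Q^\lambda-Q^{\lambda'}$ to get

$$\langle M_\lambda f,e\rangle=(\lambda-\lambda')\langle f,y\rangle .$$

By (1), the choices $f=e$ and $f=y$ give the two inequalities. ∎

We will also use the following consequence of (1) and (2). For any $Q\in Z$ and $e=Q^\lambda-Q$,

$$(1-\kappa)\|e\|^2\le\langle M_\lambda e,\,G-Q\rangle . \tag{5}$$

## B Proof of Lemma 2 (Excitation)

In case 3, the shifts of the noise are orthogonal to one another and to the shifts of the remaining signal. The noise alone supplies the bound.

In cases 1 and 2, let $x_t$ be the underlying chain, with $x_t=(s_t,\omega_t,a_t)$ in case 1. Let $P$ be its transition operator. Let $X\subset H$ be the finite-dimensional space of functions of $x_t$, centered in case 2. Put $d=\sqrt\gamma$ in case 1 and $d=1$ in case 2, so that $dU$ is the plain one-step delay.

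For $g\in X$, define the innovation $\iota(g)=g-dUPg$. It is a martingale difference, except at time $0$ in case 1, where delayed processes vanish. So $\iota(g)\perp Uh$ for every adapted process $h$.

The map $\iota$ is injective on $X$. In case 1, $\iota(g)_0=g(x_0)$, and every reachable triple has positive probability at time $0$. In case 2, $\iota(g)=0$ makes $g$ constant on the support of the positive row, so the centered function $g$ is zero. Thus $\|\iota(g)\|\ge c'\|g\|$ for some $c'>0$.

Given $f_0,\dots,f_J\in\Phi\subset X$, define $g_0=f_0$ and $g_j=f_j+dPg_{j-1}$. Then

$$\sum_{j=0}^JU^jf_j=\sum_{j=0}^JU^j\iota(g_j)+dU^{J+1}Pg_J .$$

The terms on the right are mutually orthogonal, so the squared norm is at least $c'^2\sum_j\|g_j\|^2$. Since $f_j=g_j-dPg_{j-1}$, we also have $\sum_j\|f_j\|^2\le(1+\|P\|)^2\sum_j\|g_j\|^2$. Linear independence of the features completes the proof. ∎

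## C Proof of Theorem 1 (One Unit per Discrepancy)

The processes $U^j\xi_l$ are orthonormal, and they are orthogonal to every process determined by the environment. The solution of (3) therefore splits into orthogonal signal and noise parts:

$$m=\sum_{j\ge0}S^{j+1}A^jB\phi+\sum_{j\ge0}S^jA^jC\xi . \tag{6}$$

It depends continuously on $(A,B,C)$ while $\kappa\varrho(A)<1$, where $\varrho$ denotes spectral radius. We write $\|m\|^2=\sum_i\|m_i\|^2$.

### C.1 Approximate Cancellation

We use homotopy invariance of the Brouwer degree (Deimling, 1985, Chapter 1) in the following form. Let $O\subset\mathbb R^n$ be a bounded open set containing $0$, and let $F:\overline O\to\mathbb R^n$ be continuous. If $\Theta\ne sF(\Theta)$ for all $\Theta\in\partial O$ and $s\in[0,s_0]$, then $\Theta=s_0F(\Theta)$ has a solution in $O$.

Let $\Theta=(\Theta_\phi,\Theta_m)\in\mathbb R^{k\times(p+k)}$ have rows $\theta_i$. Associate with it the memory

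$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_k)+\Theta_m,\qquad B=\Theta_\phi,\qquad C=I .$$

The set $\mathcal D=\{\Theta:\kappa\varrho(A)<1\}$ is open and contains $0$. On $\mathcal D$, row $i$ of (3) becomes

$$m_i=ST_{\lambda_i}(\theta_i\cdot z)+T_{\lambda_i}\xi_i . \tag{7}$$

By (6), $\langle a\cdot\phi+b\cdot m,\xi_l\rangle=b_l$, so

$$\|a\cdot\phi+b\cdot m\|\ge|b| . \tag{8}$$

In particular, the coordinates of $z$ are linearly independent.

Let $\delta_i$ and $y_i$ be given by Lemma 1 for the $i$-th discrepancy. Let row $i$ of $F(\Theta)$ hold the coordinates of $y_i$ in the basis $z$. The map $F$ is continuous on $\mathcal D$, since it comes from solving nonsingular linear systems with continuous coefficients.

Suppose $\Theta\in\mathcal D$ satisfies $\Theta=sF(\Theta)$ with $0\le s\le s_0$. Then $\theta_i\cdot z=s\,y_i$. Pair (7) with $\delta_i$, which is orthogonal to $m_i$:

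$$0=s\|y_i\|^2+\langle T_{\lambda_i}\xi_i,\delta_i\rangle .$$

For every memory, $\|\delta_i\|\le6\|G_i\|/(1-\kappa)$, where $G_i$ is the return of $r_i$. Hence

$$s\|y_i\|^2\le K:=\frac{6\max_l\|G_l\|}{(1-\kappa)^2}. \tag{9}$$

It follows that $\|\theta_i\cdot z\|\le\sqrt{Ks_0}$. This bounds $\Theta_m$ by (8) and $\|m\|$ by (7). It then bounds $\|\Theta_\phi\phi\|$, and so $\Theta_\phi$. Moreover, the noise part of (6) gives

$$\|m\|^2\ge\sum_{j\ge0}\kappa^{2j}\|A^j\|_F^2\ge\frac1{1-\kappa^2\varrho(A)^2},$$

so $\kappa\varrho(A)$ is bounded away from $1$.

All solutions with $s\le s_0$ therefore lie in one compact subset of $\mathcal D$. Choose a bounded open set $O$ containing that subset, with $\overline O\subset\mathcal D$. The degree principle gives a solution at $s=s_0$. By (9) and Lemma 1, its discrepancies are at most $\sqrt{K/s_0}/(1-\kappa)$. Taking $s_0$ large proves (a). ∎

### C.2 Exact Cancellation

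Take a sequence of memories from C.1 whose discrepancies tend to zero. We suppress the sequence index and pass to subsequences freely. Change the coordinates of each memory so that $m_1,\dots,m_k$ are orthonormal. This preserves $Z$, the form of (3), and the spectrum of $A$.

**Step 1: the Gram matrices of $z$ are uniformly positive definite.** Otherwise there are unit vectors $b$ with $b\cdot m\to f$ for some $f\in\Phi$ of norm $1$. Since $f$ is orthogonal to the noise, the signal part $m^{\rm sig}$ in (6) also satisfies $b\cdot m^{\rm sig}\to f$.

The polynomials $q(x)=\det(I-xA)$ have constant term $1$. Their coefficients are bounded because $\varrho(A)<1/\kappa$. By the adjugate formula, $q(S)(b\cdot m^{\rm sig})$ lies in the fixed finite-dimensional space $Y=S\Phi+\dots+S^k\Phi$.

In the limit, $\bar q(S)f\in Y$ for some polynomial $\bar q$ of degree at most $k$ with constant term $1$. Thus $f\in Y$, which contradicts excitation.

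**Step 2: the parameters converge.** Since $\xi\perp SZ$, Equation 3 gives

$$k=\kappa^2\|Am+B\phi\|^2+\|C\|_F^2 .$$

By Step 1, the matrices $A,B,C$ are bounded. So are the coordinates of each $Q_i:=Q_i^{\lambda_i'}$ in the basis $z$. We may assume that all of these converge.

The limit of $\kappa A$ has its spectrum in the closed unit disc. Separate the eigenvalues inside the disc from those on its boundary. The corresponding real spectral projections vary continuously with $A$. Hence there are changes of coordinates, converging to an invertible matrix, after which

$$A=\operatorname{diag}(A',A''),\qquad m=(m',m'').$$

The limit of $\kappa A'$ has spectral radius below $1$, and every eigenvalue of the limit of $\kappa A''$ has modulus $1$. Either block may be empty. By continuity of (6), $m'$ converges in norm to a linear memory $\bar m$ with at most $k$ units. The sequence $m''$ is bounded.

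**Step 3: $m''$ tends weakly to zero.** Let $B''$ and $C''$ be the matching rows of $B$ and $C$. Excitation and (6) give

$$\|m''\|^2\ge\sum_{j\ge0}\Big(c\kappa^2\|(\kappa A'')^jB''\|_F^2+\|(\kappa A'')^jC''\|_F^2\Big).$$

By Fatou's lemma, the sum is finite at the limiting matrices $\bar A'',\bar B'',\bar C''$. If all eigenvalues of a matrix have modulus $1$, its powers cannot drive a nonzero vector to zero. Therefore $\bar B''=0$ and $\bar C''=0$.

Every weak limit point $n$ of $m''$ then satisfies $n=S\bar A''n$. As $\bar A''$ is invertible, the coordinates of $n$ span a finite-dimensional $U$-invariant space. On that space the powers of $U$ preserve norms and tend to zero. So $n=0$.

**Step 4: the limit has zero discrepancy.** Write $Q_i=Q_i'+Q_i''$, with $Q_i'\in\operatorname{span}(\phi,m')$ and $Q_i''\in\operatorname{span}(m'')$. The first term converges in norm to some $\bar Q_i\in\operatorname{span}(\phi,\bar m)$. The second tends weakly to zero. Taking $f=Q_i''$ in (2) gives

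$$(1-\kappa)\|Q_i''\|^2\le\langle M_{\lambda_i'}Q_i'',Q_i''\rangle=\langle M_{\lambda_i'}Q_i'',\,G_i-Q_i'\rangle\to0 .$$

Thus $Q_i^{\lambda_i'}\to\bar Q_i$ in norm. The discrepancy tends to zero, so $Q_i^{\lambda_i}\to\bar Q_i$ as well.

Pass to the limit in (2), with $f$ ranging over the coordinates of $(\phi,m')$. This shows that $\bar Q_i$ is the fixed point for both $\lambda_i$ and $\lambda_i'$ under the memory $\bar m$, proving (b). ∎

### C.3 Removing the Noise

Apply (b) to the pairs $(\lambda_i,\lambda_i')=(\lambda_i,\lambda_0)$ for $i=1,\dots,k$. We obtain a memory $(A,B,C)$ with at most $k$ units and a common fixed point $Q=w\cdot\phi+\beta\cdot m$.

Let $\delta=M_{\lambda_0}^*(G-Q)$. By Lemma 1, $\delta$ is orthogonal to $Z$ and to each $ST_{\lambda_i}Z$. Equation 3 can be rewritten as

$$m=ST_{\lambda_i}\big((A-\lambda_iI)m+B\phi\big)+T_{\lambda_i}C\xi ,$$

so $\langle T_{\lambda_i}C\xi,\delta\rangle=0$. Since $G$ and $\phi$ are orthogonal to the noise, this says

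$$\langle\psi_i(S)C\xi,\ \beta\cdot m\rangle=0,\qquad\psi_i(x)=\frac{1-x}{(1-\lambda_0x)(1-\lambda_ix)} .$$

Put $V=\kappa^2A^\top$, whose spectral radius is below $1$. By (6), $\langle S^jC\xi,\beta\cdot m\rangle=CC^\top V^j\beta$. Hence $CC^\top\psi_i(V)\beta=0$, and so $C^\top\psi_i(V)\beta=0$ for $i=1,\dots,k$.

Now factor

$$\psi_i(V)=(I-V)\prod_{l=0}^k(I-\lambda_lV)^{-1}\cdot\prod_{1\le l\le k,\ l\ne i}(I-\lambda_lV).$$

The first factor is an invertible element of the algebra $\mathbb R[V]$ and does not depend on $i$. The $k$ polynomials in the second factor form a basis of the polynomials of degree below $k$, because the $\lambda_l$ are distinct. By the Cayley–Hamilton theorem, the matrices $\psi_i(V)$ span $\mathbb R[V]$. Therefore $C^\top(A^\top)^j\beta=0$ for every $j\ge0$.

Let the rows of $J$ be a basis of $\operatorname{span}\{(A^\top)^j\beta:j\ge0\}$. Then $JC=0$, and $JA=A_1J$ for a matrix $A_1$ whose eigenvalues are among those of $A$. So

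$$Jm=S(A_1Jm+JB\phi)$$

is a deterministic linear memory. Its value space is contained in $Z$ and contains $Q$. Hence $Q$ still satisfies (2) for every $\lambda_i$, proving (c). ∎

### C.4 An Example Without Excitation

Use continuing weighting, and let $\sigma_t$ be independent fair signs. Take the hidden state $(\sigma_t,\sigma_{t-1})$, the feature $\phi=(I-U)\sigma$, and the reward $r_t=\sigma_{t-1}-\gamma\sigma_t$. Then $G=U\sigma$.

Suppose some linear memory has $Q^0=Q^1=Q$. By (2), the error $E=G-Q$ is orthogonal to $Z+UZ$. This space contains $(I-U)E=U\phi-(I-U)Q$. Hence

$$\|(I-U)E\|^2=2\langle(I-U)E,E\rangle=0,$$

which forces $E=0$ and so $G\in Z$. But by (6), the coefficients of any element of $Z$ on the processes $U^j\sigma$ sum to $0$, while those of $G$ sum to $1$. No such memory exists.

## D Proof of Theorem 2 (Almost Every POMDP)

Almost every $p_0$ has full support, so $k$ units suffice by Lemma 2 and Theorem 1(c).

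For the lower bound, a common fixed point $Q$ must satisfy

$$\langle T_{\lambda_i}\phi,\,r\rangle=\langle M_{\lambda_i}\phi,\,Q\rangle,\qquad i=0,\dots,k. \tag{10}$$

Regard each side as a vector in $\mathbb R^{(k+1)p}$.

**The right side lies in a null set.** Fix the dynamics, and consider a memory with at most $k-1$ units. Its noise does not contribute to (10). By the adjugate formula, the signal part of $Q$ has the form

$$w\cdot\phi+q(S)^{-1}\sum_{j=1}^{k-1}S^j(u_j\cdot\phi).$$

Here $q$ has degree at most $k-1$, constant term $1$, and no zeros in $|x|\le\kappa$. The parameters range over an open subset of $\mathbb R^{kp+k-1}$, and the right side of (10) is smooth in them. Since $k-1<p$, the image has measure zero.

**The left side is surjective in $R$ for almost all dynamics.** It is a linear map of $R$. Its entries are rational functions of the start, transition and observation probabilities, with no poles on the product of simplices. It therefore suffices to find one choice of dynamics at which a maximal minor is nonzero.

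For each $\omega$, create a start state $s_\omega$ that has positive probability and emits $\omega$. Action $a$ at $s_\omega$ enters a corridor of $k$ states reserved for the pair $(\omega,a)$. Every action advances along the corridor, and all corridors end in one absorbing state. The remaining observations are arbitrary. This uses $|\Omega|+kp+1\le|\mathcal S|$ states, and any others are left unreachable.

Suppose tables $f_0,\dots,f_k$ on $\Omega\times\mathcal A$ satisfy $\langle\sum_iT_{\lambda_i}f_i,r\rangle=0$ for all $R$. Write

$$\sum_iT_{\lambda_i}f_i=\sum_{j\ge0}S^jh_j,\qquad h_j=\sum_i\lambda_i^jf_i .$$

Taking $R$ to be the indicator of $(s_\omega,a)$ gives $h_0(\omega,a)=0$. Next suppose $h_0=\dots=h_{j-1}=0$ with $j\le k$. The $j$-th state of corridor $(\omega,a)$ is visited only at time $j$, so its indicator gives $h_j(\omega,a)=0$. Hence $h_0=\dots=h_k=0$. The Vandermonde matrix is invertible, so every $f_i$ is zero, and the map is surjective.

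For almost all dynamics, the rewards satisfying (10) thus lie in the preimage of a null set under a surjective linear map. They form a null set. The joint set of dynamics and rewards satisfying (10) is $\sigma$-compact, hence measurable, and Fubini's theorem finishes the proof. ∎

## E Proofs of the Corollaries

**Corollary 1.** By Theorem 1(c), choose a unit with $Q^\lambda=Q^1=Q$. Then $Q-Q_0^1\perp\Phi$. Put $e=Q_0^\lambda-Q_0^1$. Applying (2) with and without memory gives $\langle M_\lambda e,Q-Q_0^\lambda\rangle=0$. Therefore

$$(1-\kappa)\|e\|^2\le\langle M_\lambda e,e\rangle=\langle(M_\lambda-I)e,\,Q-Q_0^1\rangle\le\kappa\|e\|\,\|Q-Q_0^1\| .$$

Combine this with $\|G-Q\|^2=\|G-Q_0^1\|^2-\|Q-Q_0^1\|^2$. ∎

**Corollary 2.** The first two claims follow from Theorem 2 and its proof. For the last, let $H_0$ be the closed span of all $S^j\phi$ and $S^j\xi$ with $j\ge0$. It contains $M_\lambda Z$ for every $\lambda$, and $G^{\mathrm{lin}}$ is the projection of $G$ onto it.

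If $\|G-Q^1\|\le\|G-G^{\mathrm{lin}}\|$, then $Q^1=G^{\mathrm{lin}}$, so $Q^1$ satisfies (2) for every $\lambda$. In particular, $k$ units would reconcile any fixed $k+2$ values of $\lambda$. Theorem 2, applied with $k+1$ in place of $k$, excludes this almost everywhere. ∎

**Corollary 3.** Put $\rho=2/(1+\kappa)$ and $\tau(x)=\operatorname{artanh}(x/\rho)$. The interval $\tau([0,1])$ has length at most $\frac12\log\frac4{1-\kappa}$. Split $[0,1]$ into $\lceil\log\frac4{1-\kappa}\rceil$ pieces of $\tau$-length at most $1/2$. Place $n$ distinct nodes in each piece, with $1$ among the nodes. Theorem 1(c) gives a deterministic memory, with fewer units than nodes, for which $Q^1$ is the fixed point at every node.

Fix $\lambda$ and put $e=Q^\lambda-Q^1$. The function $g(x)=\langle M_xe,G-Q^1\rangle$ extends analytically to $|x|<1/\kappa$ and vanishes at the nodes. On $|x|\le\rho$ it is bounded by $4\|e\|\|G\|/(1-\kappa)$.

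Divide $g$ by the Blaschke factors of the nodes for the disc of radius $\rho$, and apply the maximum principle. At $\lambda$, the factor of a node $a$ has modulus $\tanh|\tau(\lambda)-\tau(a)|$. This is at most $1/2$ for the $n$ nodes in the piece containing $\lambda$, and below $1$ for the others. With (5), we obtain

$$\|e\|\le\frac{4\cdot2^{-n}}{(1-\kappa)^2}\|G\| .$$

Take $n=\lceil\log_2(4/(\varepsilon(1-\kappa)^2))\rceil$ and use $1-\kappa\ge(1-\gamma)/2$. ∎

## F Proof of Theorem 3 (Learning One Unit)

### F.1 Known Model

Extend the definitions of $T_\alpha$ and $M_\alpha$ to real $|\alpha|<1/\kappa$. For $v=(w,u)\in\mathbb R^{2p}$, put

$$m=ST_\alpha(u\cdot\phi),\qquad Q=w\cdot\phi+m,\qquad E=G-Q .$$

The map $v\mapsto Q$ is injective by excitation, since $(I-\alpha S)Q=w\cdot\phi+S\big((u-\alpha w)\cdot\phi\big)$. We seek a solution of

$$\langle M_\lambda\phi,E\rangle=\langle M_{\lambda'}\phi,E\rangle=0, \tag{11}$$

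$$\langle M_\lambda m,E\rangle=\langle M_{\lambda'}m,E\rangle=0. \tag{12}$$

Any solution gives a unit with zero discrepancy. A solution exists by Theorem 1(c), after absorbing the coefficient of the unit into $u$.

**Reduction to one variable.** Equation 11 is a square linear system $W(\alpha)v=b$. The resolvent identity gives

$$(\alpha-\lambda)M_\lambda m=(M_\alpha-M_\lambda)(u\cdot\phi), \tag{13}$$

and likewise for $\lambda'$. So (11) implies

$$(\alpha-\lambda)\langle M_\lambda m,E\rangle=(\alpha-\lambda')\langle M_{\lambda'}m,E\rangle .$$

Given (11) and $\alpha\ne\lambda'$, Equation 12 therefore reduces to the single equation $h_\alpha(v):=\langle M_\lambda Q,E\rangle=0$. For $\alpha=\lambda'$, use $M_{\lambda'}$ in its place. By (1), the left side is a strictly concave quadratic in $v$.

The matrix $W(\lambda)$ is invertible. Indeed, if $\alpha=\lambda$ and $W(\lambda)v=0$, then $Q$ is orthogonal to $M_\lambda\Phi+M_{\lambda'}\Phi$. By (4), this space equals $M_{\lambda'}(\Phi+ST_\lambda\Phi)$, which contains $M_{\lambda'}Q$. Then (1) gives $Q=0$, so $v=0$.

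**Computing the coefficients.** Let $P$ be the transition matrix. In these inner products, $G$ may be replaced by $(I-\gamma P)^{-1}r$. For functions $f,g$ of the chain, $\langle S^jf,g\rangle=\gamma^j\langle f,P^jg\rangle$, and $S^*S=\gamma I$. Hence

$$\langle ST_af,g\rangle=\gamma\langle f,P(I-\gamma aP)^{-1}g\rangle,$$

$$\langle ST_af,ST_{a'}g\rangle=\frac{\gamma}{1-\gamma aa'}\Big(\langle f,g\rangle+a\langle ST_af,g\rangle+a'\langle f,ST_{a'}g\rangle\Big).$$

Together with (13) and $M_a=I-(1-a)ST_a$, these formulas express all coefficients of $W$ and $h_\alpha$ as rational functions of $\alpha$, with polynomial degree and bit size. The same then holds for

$$D(\alpha)=\det W(\alpha),\qquad\chi(\alpha)=h_\alpha\big(W(\alpha)^{-1}b\big),$$

and $D$ is not identically zero.

**The algorithm.**

1. Compute $D$ and $\chi$. If $\chi\equiv0$, return $\alpha=\lambda$ and $v=W(\lambda)^{-1}b$.
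2. Otherwise, list $\lambda'$ and all real roots of $D$ and $\chi$ with $\gamma\alpha^2<1$.
3. For each listed $\alpha$, solve (11). If the solution is a point, test the quadratic there. If the solution set has positive dimension, maximize the quadratic on it. When the maximum is nonnegative, follow a line from the maximizer to a zero.

The list in step 2 contains the $\alpha$ of every solution, so the algorithm succeeds. It uses determinants over $\mathbb Q[\alpha]$, real root isolation, linear algebra and sign tests in one real number field at a time, and one square root. These take polynomial time on inputs of polynomial degree and bit size (Basu et al., 2006). This proves (a). ∎

### F.2 Sampled Trajectories

Define the empirical process by choosing one of the $N$ trajectories uniformly, with features and rewards set to zero from time $L$ onward. It is a Markov chain with $NL+1$ states. Hats denote its statistics.

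For $j\ge0$, put $\Gamma_j=\langle\phi,U^j\phi^\top\rangle$, $\Gamma_{-j}=\Gamma_j^\top$ and $g_j=\langle U^j\phi,G\rangle$. Let

$$\eta=\sum_{j\in\mathbb Z}\|\hat\Gamma_j-\Gamma_j\|_F+\sum_{j\ge0}|\hat g_j-g_j| .$$

The single-trajectory estimates of $\Gamma_j$ and $g_j$ have norms at most $\kappa^{|j|}$ and $\kappa^j/(1-\gamma)$. The sampling part of $\eta$ therefore has expectation $O((1-\gamma)^{-2}N^{-1/2})$. Replacing one trajectory changes it by $O((1-\gamma)^{-2}/N)$. Truncation contributes $O((1-\gamma)^{-2}\kappa^L)$, by summing geometric tails. By McDiarmid's inequality, with probability at least $1-\zeta$,

$$\eta=O\Big(\frac{\sqrt{\log(2/\zeta)/N}+\kappa^L}{(1-\gamma)^2}\Big).$$

For any absolute constant $c_0>0$, the stated $N$ and $L$ can thus ensure $\eta\le c_0\,c\,\varepsilon(1-\gamma)^3$. In particular, we may assume $\eta\le c/2$.

Identify a filter $f=\sum_jU^j(a_j\cdot\phi)$ with the same filter applied to the empirical process. For two filters, $\langle f,f'\rangle=\sum_{j,l}a_j^\top\Gamma_{l-j}a_l'$, and $\langle f,G\rangle=\sum_ja_j\cdot g_j$. By Young's convolution inequality and excitation, the empirical versions differ from these by at most

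$$\frac\eta c\|f\|\|f'\|\qquad\text{and}\qquad\frac{\eta}{\sqrt c}\|f\|, \tag{14}$$

respectively. Empirical squared norms are therefore at least half the true ones, so the empirical features are persistently exciting.

Apply part (a) to the empirical process, and let $Q$ be the common empirical fixed point. Its empirical norm is $O((1-\gamma)^{-2})$, and hence so is its true norm. Now run the same unit in the true environment, and put $e=Q^\lambda-Q$. The empirical value of $\langle M_\lambda e,G-Q\rangle$ is zero. By (5), (14) and $c\le1$,

$$(1-\kappa)\|e\|^2\le\frac{2\eta}{c}\,\|e\|\,(1+\|Q\|).$$

Thus $\|e\|=O\big(\eta/(c(1-\gamma)^3)\big)$. The same bound holds for $\lambda'$. For small enough $c_0$, the triangle inequality gives $\Delta^{\lambda,\lambda'}\le\varepsilon$, proving (b). ∎
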